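\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theo}{Theorem}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}

\title{Beyond one half for two stage spanning trees and matroids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A machine learning pipeline with a combinatorial optimization layer can inherit the ratio of an approximation algorithm that it encodes. The standard example is the two stage stochastic maximum weight spanning tree. Its best known ratio, $1/2$, dates from 2010 and can be obtained by ignoring one of the two stages. Can a pipeline guarantee more, and what is the best way to decode a fractional prediction? We give a randomized polynomial time $0.597$-approximation algorithm, which applies to every matroid. Its decoder mixes samples of the optimization layer through single element swaps, discards elements at random, and never reads the scenarios. It keeps a fraction $\alpha$ of the first stage value of a fractional solution and, up to an arbitrarily small loss, a fraction $1-e(\alpha-1+e^{-\alpha})$ of its second stage value in every scenario. We prove that this whole curve is optimal among decoders that ignore the scenarios and make polynomially many independence queries. We also show that a ratio of $0.769$ is NP-hard to achieve for spanning trees. Finally, the decoder leads to a learning by experience problem that is concave and retains the new ratio.
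\end{abstract}

\section{Introduction}

Pipelines with a combinatorial optimization (CO) layer solve a hard problem in three steps. A statistical model predicts the parameters of an easy problem, the CO layer solves it, and a decoder turns the result into a solution of the hard problem. Parmentier~\cite{Par} showed that such a pipeline can be learned from unsolved instances, and that learning preserves the guarantee of an approximation algorithm encoded in it, provided that this guarantee is stable under perturbation. The quality of the final guarantee thus depends on what the architecture can encode. We study this question on the problem for which the guarantee of~\cite{Par} was established.

\paragraph{Running example: two stage spanning tree.}
Let $M=(E,\calI)$ be a matroid, accessed through an independence oracle. In the running example, $E$ is the edge set of a connected graph and $\calI$ is the set of its forests. We are given first stage weights $c\in\bbR_+^E$ and a finite set $S$ of scenarios. Scenario $s$ has probability $p_s$ and weights $d_s\in\bbR_+^E$. An independent set $I$ is chosen before the scenario is known, and it is completed afterwards. Writing $c(I)=\sum_{a\in I}c_a$, the problem is
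\begin{equation}\label{eq:pb}\tag{Pb}
\max_{I\in\calI}\ V(I):=c(I)+\sum_{s\in S}p_s\,Q(I,d_s),
\end{equation}
where $Q(I,d)=\max\{d(J)\colon J\subseteq E\setminus I,\ I\cup J\in\calI\}$. As weights are non-negative, we may equivalently require $I\cup J$ to be a basis, that is, a spanning tree in the running example. The better of $I=\emptyset$ and of a maximum weight basis for $c$ is a $1/2$-approximation.

\paragraph{Running example pipeline.}
The CO layer is the greedy algorithm, which is Kruskal's algorithm on graphs. When its input is randomly perturbed~\cite{BBT}, it outputs a random independent set. We view the mean $x$ of this set as a fractional first stage decision. The decoder must turn $x$ into an independent set that leaves room for the second stage.

A simple decoder draws one sample and keeps each of its elements with probability $\alpha$. This preserves a fraction $\alpha$ of the first stage and at least a fraction $1-\alpha$ of the second stage, which gives $1/2$ again. We show how to replace $1-\alpha$ by
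\begin{equation}\label{eq:gamma}
\gamma(\alpha)=1-e\,\psi(\alpha),\qquad\text{where}\quad \psi(\alpha)=\alpha-1+e^{-\alpha}.
\end{equation}
The function $\gamma$ is concave and decreasing on $\bbR_+$, with $\gamma(0)=1$ and $\gamma(1)=0$. We denote its fixed point by
\[
\rho=\gamma(\rho)=0.59797\ldots
\]

\paragraph{Related works.}
Escoffier, Gourv\`es, Monnot and Spanjaard~\cite{EGMS} proved that the spanning tree case of~\eqref{eq:pb} is APX-complete and obtained the ratio $|S|/(2|S|-1)$, which tends to $1/2$. This is the ratio that the pipeline of~\cite{Par} retains. The case of uniform matroids is the sell or hold problem~\cite{HAN}. Li et al.~\cite{LXLZ} study the submodularity of the objective, which is not monotone, and a recent preprint~\cite{DRO} addresses distributionally robust and risk averse versions. The minimization version with non-negative costs is different in nature and has logarithmic hardness~\cite{DRS}. We are not aware of any earlier constant ratio above $1/2$ for an arbitrary number of scenarios, even on graphs.

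The closest result in spirit is due to Pollner, Saberi and Wikum~\cite{PSW}, who find the optimal factors for rounding a fractional bipartite matching revealed in two stages. Like them, we round a scaled first stage solution and complete it optimally. Their analysis relies on negative association between the availabilities of vertices. In a matroid, an element can be blocked by exponentially many overlapping circuits, and we need another argument. The linear trade-off $(\alpha,1-\alpha)$ is familiar from online contention resolution in matroids~\cite{FSZ}. Random basis exchanges are the tool behind swap rounding~\cite{CVZ} and the Poisson swap process of Ganz Rozenman et al.~\cite{GKSS}, and our chain uses the same kind of step. The new part is the control of its long run distribution in all the contractions of $M$ at once.

On the learning side, Aubin-Frankowski et al.~\cite{ADPR} bound the excess risk with respect to the best pipeline of a class, and leave the error of that best pipeline aside. Bouvier et al.~\cite{BPLP} train pipelines for contextual problems, where no scenario is available when the decision is taken. This setting motivates decoders that do not use the scenarios.

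\paragraph{Contributions.}
\begin{enumerate}
\item We introduce a decoder that achieves the trade-off $(\alpha,\gamma(\alpha))$ on every matroid, up to a factor $1-\varepsilon$ (Theorem~\ref{th:main}). It yields a $0.597$-approximation algorithm for~\eqref{eq:pb}, which improves on~\cite{EGMS} as soon as $|S|\geq4$.
\item We prove that no decoder that ignores the scenarios and makes polynomially many queries has a better trade-off, for any $\alpha$ (Theorem~\ref{th:oracle}).
\item We prove that the spanning tree case is NP-hard to approximate within any ratio above $0.76803\ldots$ (Theorem~\ref{th:np}).
\item We deduce a polynomial time learning by experience algorithm that retains the ratio $\rho$ (Proposition~\ref{pr:learn}).
\end{enumerate}
The optimality in the second item concerns decoders on general matroids. We do not determine the best polynomial time ratio for~\eqref{eq:pb} itself.

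Section~\ref{sec:design} describes the decoder and Section~\ref{sec:ratio} analyzes it. Section~\ref{sec:limits} contains the negative results, and Section~\ref{sec:learn} deals with learning.

\section{Designing a pipeline with a swap decoder}\label{sec:design}

\subsection{Fractional first stage decisions}

Let $r$ be the rank function of $M$, and let $R=r(E)\geq1$. The convex hull of the indicator vectors $\one_I$ of independent sets is
\[
P=\{x\in\bbR_+^E\colon x(F)\leq r(F)\text{ for all }F\subseteq E\}.
\]
For $x\in P$ we define
\[
\bar Q(x,d)=\max\{\langle d,y\rangle\colon y\geq0,\ x+y\in P\},\qquad
\bar V(x)=\langle c,x\rangle+\sum_{s\in S}p_s\,\bar Q(x,d_s).
\]
Since $\bar V(\one_I)\geq V(I)$, maximizing $\bar V$ on $P$ is a linear programming relaxation of~\eqref{eq:pb}. One can separate over $P$, and write a point of $P$ as a convex combination of independent sets, in polynomial time~\cite[Chapter 40]{Sch}. The relaxation can therefore be solved in polynomial time, and we can sample an independent set with any prescribed mean $x\in P$.

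\subsection{The decoder}

We use a symbol $\bot$ whose addition to a set, or removal from it, has no effect.

\begin{lem}\label{le:exchange}
Given $B,O\in\calI$, one can compute in polynomial time $R$ pairs $(a_i,b_i)$ in $(O\cup\{\bot\})\times(B\cup\{\bot\})$ with the following properties. Each element of $O$ occurs exactly once as an $a_i$, and each element of $B$ occurs exactly once as a $b_i$. For every $i$, we have $a_i\notin B-b_i$ and $B-b_i+a_i\in\calI$.
\end{lem}
\begin{proof}
Take the direct sum of $M$ with a free matroid on $R$ dummy elements, and truncate it to rank $R$. Complete $B$ and $O$ with dummies into bases $B'$ and $O'$. By Brualdi's exchange theorem~\cite{Bru}, there is a bijection $\pi\colon O'\to B'$, equal to the identity on $O'\cap B'$, such that $B'-\pi(a)+a$ is a basis for all $a\in O'$. It can be found by bipartite matching. Take the pairs $(a,\pi(a))$ and replace the dummies by $\bot$.
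\end{proof}

\paragraph{Swap decoder.}
The input is a sampler for a distribution $\mu$ on $\calI$, and two parameters $\alpha\in(0,1]$ and $\varepsilon\in(0,1)$. Let $T=\lceil R/\varepsilon\rceil$. All the draws below are independent.
\begin{enumerate}
\item Draw $B_0$ from $\mu$.
\item Given $B_j$, draw a new sample $O$ from $\mu$ and compute the pairs of Lemma~\ref{le:exchange} for $B_j$ and $O$. Draw $i$ uniformly in $\{1,\ldots,R\}$ and set $B_{j+1}=B_j-b_i+a_i$.
\item Stop at a time $j^*$ drawn uniformly in $\{0,\ldots,T-1\}$. Return the set $I$ obtained by keeping each element of $B_{j^*}$ with probability $\alpha$.
\end{enumerate}
The decoder uses at most $T$ samples. It reads neither $c$ nor the scenarios.

\section{Approximation ratio}\label{sec:ratio}

\subsection{Guarantee of the swap decoder}

\begin{theo}\label{th:main}
Let $\mu$ be any distribution on the independent sets of a matroid, and let $x$ be its mean. The swap decoder returns an independent set $I$ such that
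\[
\bbP(a\in I)=\alpha x_a\quad\text{for all }a\in E,
\]
and
\[
\bbE\,Q(I,d)\geq(1-\varepsilon)\,\gamma(\alpha)\,\bar Q(x,d)\quad\text{for all }d\in\bbR_+^E.
\]
\end{theo}

Taking for $x$ an optimal solution of the relaxation, and $\alpha=\rho$, gives our approximation algorithm.

\begin{coro}\label{co:approx}
There is a randomized algorithm, polynomial in the input size and in $1/\varepsilon$, that returns a solution $I$ of~\eqref{eq:pb} with
\[
\bbE\,V(I)\geq(1-\varepsilon)\,\rho\,\max_{x\in P}\bar V(x).
\]
In particular, the two stage maximum weight spanning tree problem has a $0.597$-approximation algorithm.
\end{coro}

\paragraph{Why swaps help.}
Suppose that a scenario gives weight one to the elements of a set $A$, and zero to the others. The harm done by $I$ is its nullity in the contraction of $M$ by $A$. This nullity is at most $r(A)$ because $I$ is independent in $M$.

The effect of discarding elements depends on how the nullity is spread. If it comes from one large parallel class, it is multiplied by about $\alpha$. If it comes from many parallel pairs, it is multiplied by $\alpha^2$. The swaps make large classes rare. Indeed, if $x$ leaves room for $A$, a class with $k$ elements loses one at rate $k$ and gains one at rate at most $1$. This is the queue whose stationary law is Poisson, which explains the form of $\psi$. A general matroid does not split into parallel classes, so we first introduce quantities that play the role of class sizes.

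\subsection{Excess functions}

Let $N$ be any matroid on $E$, with rank function $r_N$. For $B\subseteq E$ and an integer $t\geq0$, the \emph{excess} of order $t$ is
\[
\varphi_t(B)=\max_{Z\subseteq B}\big(|Z|-t\,r_N(Z)\big).
\]
It is a non-negative integer, and it is non-increasing and convex in $t$. We have $\varphi_0(B)=|B|$ and $\varphi_1(B)=|B|-r_N(B)$. For $t\geq1$, let
\[
\Delta_t(B)=\varphi_{t-1}(B)-\varphi_t(B).
\]
These numbers are non-negative, non-increasing in $t$, and zero for $t>|B|$. If $Z$ attains the maximum in $\varphi_t(B)$, then using $Z$ in the definitions of $\varphi_{t-1}(B)$ and $\varphi_{t+1}(B)$ gives
\begin{equation}\label{eq:slope}
\Delta_{t+1}(B)\leq r_N(Z)\leq\Delta_t(B).
\end{equation}

The first lemma describes the last step of the decoder.

\begin{lem}\label{le:thin}
Let $I$ contain each element of $B$ independently with probability $\alpha\in(0,1]$, and let $\beta=1-\alpha$. Then
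\[
\bbE\,\varphi_1(I)\leq\sum_{t\geq1}\alpha^2\beta^{t-1}\varphi_t(B).
\]
\end{lem}
\begin{proof}
We omit the argument $B$ and set $k=|B|$. We first show that $B$ contains disjoint $N$-independent sets $I_1,\ldots,I_k$ with $|I_i|=\Delta_i$. This is the rank partition of Dias da Silva~\cite{Dia}, and we include the short argument.

By the matroid union theorem~\cite[Chapter 42]{Sch}, applied to truncations of $N$, the largest size of a union of $N$-independent sets $I_i\subseteq B$ with $|I_i|\leq\Delta_i$ is
\[
\min_{Z\subseteq B}\Big(|B\setminus Z|+\sum_{i=1}^k\min\{\Delta_i,r_N(Z)\}\Big).
\]
Given $Z$, let $t$ be the number of indices $i\leq k$ with $\Delta_i\geq r_N(Z)$. The expression in parentheses equals
\[
|B|-\big(|Z|-t\,r_N(Z)\big)+\sum_{i>t}\Delta_i\ \geq\ \varphi_0-\varphi_t+\sum_{i>t}\Delta_i=\sum_{i=1}^k\Delta_i.
\]
A largest union therefore consists of disjoint sets of sizes exactly $\Delta_i$.

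Let $J_t=I\cap(I_t\cup\dots\cup I_k)$, with $J_{k+1}=\emptyset$. Given $J_{t+1}$, a basis of $J_{t+1}$ can be extended to an $N$-independent set by at least $\Delta_t-r_N(J_{t+1})$ elements of $I_t$. Each of them belongs to $I$ with conditional probability $\alpha$. Hence
\[
\bbE\,r_N(J_t)\geq\alpha\Delta_t+\beta\,\bbE\,r_N(J_{t+1}).
\]
Iterating and summing by parts, we obtain
\[
\bbE\,r_N(I)\geq\sum_{t\geq1}\alpha\beta^{t-1}\Delta_t=\alpha|B|-\sum_{t\geq1}\alpha^2\beta^{t-1}\varphi_t .
\]
The result follows since $\bbE|I|=\alpha|B|$.
\end{proof}

The second lemma describes a swap. It does not require the swaps to be valid exchanges in $N$. This is why a single run of the decoder serves all the scenarios.

\begin{lem}\label{le:drift}
Let $B\in\calI$ and $t\geq1$. There is a set $F\subseteq E$ with $r_N(F)\leq\Delta_t(B)$ such that, for every $O\in\calI$ and every list of pairs as in Lemma~\ref{le:exchange},
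\[
\sum_{i=1}^R\big(\varphi_t(B-b_i+a_i)-\varphi_t(B)\big)\leq|O\cap F|-\varphi_t(B)-t\,\Delta_{t+1}(B).
\]
\end{lem}
\begin{proof}
The function $g(Z)=|Z|-t\,r_N(Z)$ is supermodular, so its maximizers among the subsets of $B$ are closed under union and intersection. Let $Z^-$ be the smallest maximizer and $Z^+$ the largest. Let $F$ be the closure of $Z^+$ in $N$. By~\eqref{eq:slope}, we have $r_N(F)\leq\Delta_t(B)$. We split each swap into a removal followed by an insertion.

A removal cannot increase $\varphi_t$. If $b_i\in Z^-$, then no maximizer is contained in $B-b_i$, and $\varphi_t$ decreases by at least one. The total decrease over the $R$ removals is thus at least
\[
|Z^-|=\varphi_t(B)+t\,r_N(Z^-)\geq\varphi_t(B)+t\,\Delta_{t+1}(B).
\]

An insertion increases $\varphi_t$ by at most one. It remains to show that an increase implies $a_i\in F$. Suppose that $\varphi_t(B-b_i+a_i)>\varphi_t(B-b_i)$. A maximizer of $g$ in $B-b_i+a_i$ then has the form $Y+a_i$ with $Y\subseteq B-b_i$, and
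\[
g(Y)+1\geq g(Y+a_i)\geq\varphi_t(B-b_i)+1\geq g(Y)+1.
\]
Equality holds throughout. Hence $a_i$ is in the $N$-closure of $Y$, and $Y$ maximizes $g$ among the subsets of $B-b_i$. In particular $g(Y)\geq g(Y\cap Z^+)$, and supermodularity gives $g(Y\cup Z^+)\geq g(Z^+)$. It follows that $Y\subseteq Z^+$, and so $a_i\in F$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

For the analysis, we let the chain run until time $T$. By Lemma~\ref{le:exchange}, all the sets $B_j$ are independent in $M$, and so is $I$.

\paragraph{First stage.}
Lemma~\ref{le:exchange} gives $\one_{B_{j+1}}=\one_{B_j}-\one_{b_i}+\one_{a_i}$, where $\one_\bot=0$. Averaging over $i$ and $O$, we get
\[
\bbE[\one_{B_{j+1}}\mid B_j]=\one_{B_j}+\frac1R\,(x-\one_{B_j}).
\]
Since $B_0$ has mean $x$, every $B_j$ has mean $x$, and $I$ has mean $\alpha x$.

\paragraph{Contraction of a set.}
Fix $A\subseteq E$, and define
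\[
K=r(A),\qquad \sigma=\sigma_x(A):=\min_{F\supseteq A}\big(r(F)-x(F)\big)\in[0,K].
\]
The main part of the proof is the inequality
\begin{equation}\label{eq:unweighted}
\bbE\big[r(A\cup I)-|I|\big]\geq(1-\varepsilon)\,\gamma(\alpha)\,\sigma_x(A).
\end{equation}
Let $N$ be the matroid on $E$ with rank function $r_N(F)=r(F\cup A)-K$. All excesses below are taken in $N$. For $B\in\calI$ and $t\geq1$, we have
\begin{equation}\label{eq:cap}
0\leq\varphi_t(B)\leq\varphi_1(B)=K-\big(r(A\cup B)-|B|\big)\leq K.
\end{equation}
For every $F\subseteq E$, the definition of $\sigma$ gives
\begin{equation}\label{eq:mass}
x(F)\leq x(F\cup A)\leq r(F\cup A)-\sigma=r_N(F)+K-\sigma.
\end{equation}

\paragraph{A recurrence on the mean excesses.}
Apply Lemma~\ref{le:drift} to $B_j$. The set $F$ does not depend on the new sample $O$, so the conditional mean of $|O\cap F|$ given $B_j$ is $x(F)$. With~\eqref{eq:mass}, this gives
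\[
R\,\bbE\big[\varphi_t(B_{j+1})-\varphi_t(B_j)\big]\leq K-\sigma+\bbE\big[\Delta_t(B_j)-\varphi_t(B_j)-t\,\Delta_{t+1}(B_j)\big].
\]
We average over $j=0,\ldots,T-1$. The left-hand side telescopes, and by~\eqref{eq:cap} its average is at least $-RK/T\geq-\varepsilon K$. Set $\Phi_t=\bbE\,\varphi_t(B_{j^*})$ and $\nu=K-\sigma+\varepsilon K$. We obtain
\begin{equation}\label{eq:rec}
(t+2)\,\Phi_t\leq\Phi_{t-1}+t\,\Phi_{t+1}+\nu\qquad\text{for }t\geq2.
\end{equation}
Moreover, $0\leq\Phi_t\leq K$ for $t\geq1$.

\paragraph{Comparison with the Poisson law.}
Let $X$ be a Poisson variable of mean $1$, and let $q_t=\bbE(X-t)^+$. We have $q_1=1/e$ and
\[
q_{t-1}-q_t=\bbP(X\geq t)=\bbE\big[X\one_{X\geq t+1}\big]=q_t+t\,(q_t-q_{t+1}).
\]
The bounded sequence $U_t=\nu+(K-\nu)\,e\,q_t$ therefore satisfies~\eqref{eq:rec} with equality, and $U_1=K$.

We claim that $\Phi_t\leq U_t$ for all $t\geq1$. The difference $D_t=\Phi_t-U_t$ is bounded, with $D_1\leq0$ and
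\[
t\,D_{t+1}\geq(t+2)D_t-D_{t-1}\qquad\text{for }t\geq2.
\]
If $D_t>0$ and $D_t\geq D_{t-1}$, then $D_{t+1}\geq\frac{t+1}{t}D_t$, and both conditions hold again at $t+1$. If some $D_t$ were positive, both conditions would hold at the first such index $t_0$. We would get $D_t\geq(t/t_0)D_{t_0}$ for all $t\geq t_0$, which contradicts boundedness. This proves the claim.

\paragraph{Discarding elements.}
Let $\beta=1-\alpha$ and $\gamma=\gamma(\alpha)$. For every integer $k\geq0$,
\[
\sum_{t\geq1}\alpha^2\beta^{t-1}(k-t)^+=\alpha k-1+\beta^k,
\]
because both sides vanish at $0$ and increase by $\alpha(1-\beta^k)$ from $k$ to $k+1$. Substituting $X$ for $k$ and taking expectations gives $\sum_{t\geq1}\alpha^2\beta^{t-1}q_t=\psi(\alpha)$. Lemma~\ref{le:thin} and the claim now yield
\[
\bbE\,\varphi_1(I)\leq\sum_{t\geq1}\alpha^2\beta^{t-1}U_t=\alpha\nu+(K-\nu)(1-\gamma).
\]
By~\eqref{eq:cap}, and since $K-\nu=\sigma-\varepsilon K$, this reads
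\[
\bbE\big[r(A\cup I)-|I|\big]\geq\beta K+(\gamma-\beta)(\sigma-\varepsilon K).
\]
The concave function~\eqref{eq:gamma} lies above its chord on $[0,1]$ and below its tangent at $1$. Hence $\beta\leq\gamma\leq(e-1)\beta$, and $0\leq\gamma-\beta\leq\beta$. The right-hand side above is thus at least
\[
(1-\varepsilon)\beta K+(\gamma-\beta)\sigma\geq(1-\varepsilon)\gamma\sigma,
\]
which proves~\eqref{eq:unweighted}.

\paragraph{Weighted scenarios.}
Let $d\in\bbR_+^E$ and $A_\lambda=\{a\in E\colon d_a>\lambda\}$. The optimality of the greedy algorithm in $M/I$ gives
\[
Q(I,d)=\int_0^\infty\big(r(A_\lambda\cup I)-|I|\big)\,\mathrm d\lambda.
\]
If $y\geq0$ and $x+y\in P$, then $y(A)\leq y(F)\leq r(F)-x(F)$ for all $F\supseteq A$, so $y(A)\leq\sigma_x(A)$. Since $\langle d,y\rangle=\int_0^\infty y(A_\lambda)\,\mathrm d\lambda$, we get
\begin{equation}\label{eq:layer}
\bar Q(x,d)\leq\tilde Q(x,d):=\int_0^\infty\sigma_x(A_\lambda)\,\mathrm d\lambda .
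\end{equation}
Integrating~\eqref{eq:unweighted} gives
\begin{equation}\label{eq:final}
\bbE\,Q(I,d)\geq(1-\varepsilon)\,\gamma(\alpha)\,\tilde Q(x,d),
\end{equation}
and the theorem follows. \qed

\section{Limits on the approximation ratio}\label{sec:limits}

\subsection{Optimality of the swap decoder}

An \emph{oblivious decoder} is a randomized algorithm that receives $E$, an independence oracle for $M$, the weights $c$, and a point $x\in P$, and that returns an independent set $I$. It does not receive the scenarios. It is \emph{efficient} if its number of queries is bounded by a polynomial in $|E|$. Its other computations are unrestricted. For fixed $\varepsilon$, the swap decoder applied to a convex decomposition of $x$ is such a decoder.

\begin{theo}\label{th:oracle}
Consider an efficient oblivious decoder.
\begin{enumerate}
\item Let $\alpha\in[0,1]$. If $\bbE|I|\geq\alpha\,x(E)$ and $\bbE\,Q(I,d)\geq\hat\gamma\,\bar Q(x,d)$ for all inputs and all $d\in\bbR_+^E$, then $\hat\gamma\leq\gamma(\alpha)$.
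\item If $\bbE\,V(I)\geq\hat\rho\,\bar V(x)$ for all instances of~\eqref{eq:pb} and all $x\in P$, then $\hat\rho\leq\rho$.
\end{enumerate}
\end{theo}

The proof hides some classes in a matroid that looks uniform. The output of the decoder meets each class in a nearly Poisson number of elements, and each collision costs one unit in the second stage.

\begin{proof}
Fix $\delta\in(0,1)$ and let $m\to\infty$. Take $|E|=m^3$ and $K=\lceil(1+\delta)m/e\rceil$, so that $K<m$ for large $m$.

\emph{The instance.} Partition $E$ uniformly at random into $m^2$ classes $C_1,\ldots,C_{m^2}$ of size $m$. For $F\subseteq E$, count the collisions in the first $m$ classes:
\[
h(F)=\sum_{i=1}^m\big(|F\cap C_i|-1\big)^+.
\]
The function $r_0(F)=|F|-h(F)$ is the rank function of a partition matroid. We take the union of this matroid with the uniform matroid of rank $K$, and truncate it to rank $m^2+K$. The resulting matroid $M$ has rank function
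\[
r(F)=\min\{|F|,\ r_0(F)+K,\ m^2+K\}.
\]
Thus $F$ is independent if and only if $|F|\leq m^2+K$ and $h(F)\leq K$.

Let $x_a=1/m$ and $c_a=\lambda/m^2$ for all $a$, where $\lambda=-\gamma'(\rho)>0$. Let $A$ consist of $K$ elements of $C_1$. There is a single scenario, $d=\one_A/K$.

If $O$ contains one uniformly random element of each class, then $O$ has mean $x$ and $O\cup A$ is independent. Hence $x+(1-1/m)\one_A\in P$. It follows that
\begin{equation}\label{eq:lpvalue}
\bar Q(x,d)\geq1-1/m\qquad\text{and}\qquad\bar V(x)\geq\lambda+1-1/m.
\end{equation}
On the other hand, since $r_0(A)=1$, every independent set $I$ satisfies
\begin{equation}\label{eq:harm}
K\,Q(I,d)=r(A\cup I)-|I|\leq r_0(I)+1+K-|I|=K+1-h(I).
\end{equation}

\emph{A fixed set.} Fix $F$ with $|F|\leq m^2+K$, and let $u=|F|/m^2\leq1+1/m$. The probability that $F$ misses $C_1$ is $\prod_{j=0}^{m-1}\big(1-|F|/(m^3-j)\big)=e^{-u}+o(1)$. Hence, uniformly in $F$,
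\begin{equation}\label{eq:meanh}
\bbE\,h(F)=m\big(\psi(u)+o(1)\big).
\end{equation}

We also claim that $\bbP(h(F)>K)\leq e^{-\kappa m}$ for large $m$, where $\kappa>0$ depends only on $\delta$. By symmetry, we may fix the partition and draw $F$ uniformly among the sets of its size. Let $F'$ contain each element independently with probability $u/m$. Then $h(F')$ is a sum of $m$ independent copies of $Y=(\mathrm{Bin}(m,u/m)-1)^+$. We have $\bbE Y\leq\psi(u)\leq1/e+1/m$ and $\bbE e^Y\leq e^{2(e-1)}$. By the Chernoff bound, $\bbP(h(F')>K)$ is exponentially small in $m$. Since $|F|$ is a mode of $|F'|$, conditioning on $|F'|=|F|$ multiplies this probability by at most $m^3+1$. The claim follows.

\emph{The decoder cannot find the classes.} Run the decoder with the same $x$, $c$ and random bits on the uniform matroid of rank $m^2+K$. Its queries, and its output $I_0$, are independent of the partition. By the claim and a union bound, with probability $1-o(1)$ all these queries have the same answer in $M$. In that case the output $I$ on $M$ equals $I_0$.

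Let $\bar u=\bbE|I_0|/m^2\leq1+1/m$. The quantities $|I|/m^2$, $Q(I,d)$ are bounded, and by the claim $h(I_0)\leq K$ except with exponentially small probability. Using~\eqref{eq:harm}, \eqref{eq:meanh} and the convexity of $\psi$, we get, in expectation over the partition and the random bits,
\[
\frac{\bbE|I|}{m^2}=\bar u+o(1),\qquad
\bbE\,Q(I,d)\leq1-\frac{e\,\psi(\bar u)}{1+\delta}+o(1)\leq\gamma(\bar u)+\delta+o(1).
\]

Under the first hypothesis, $\bar u\geq\alpha-o(1)$. As $\gamma$ is decreasing, \eqref{eq:lpvalue} gives $\hat\gamma\leq\gamma(\alpha)+\delta$. For the second statement, the concave function $u\mapsto\lambda u+\gamma(u)$ is maximal at $u=\rho$, where it equals $(\lambda+1)\rho$. Hence $\bbE\,V(I)\leq(\lambda+1)\rho+\delta+o(1)$, and~\eqref{eq:lpvalue} gives $\hat\rho\leq\rho+\delta$. We conclude by letting $\delta$ tend to $0$.
\end{proof}

\subsection{Algorithms that read the scenarios}

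The next bound applies to every polynomial time algorithm, and already holds on graphs. Let $\tau=0.76803\ldots$ be the positive solution of $2\tau+e^{-\tau}=2$.

\begin{theo}\label{th:np}
For every $\varepsilon>0$, it is NP-hard to approximate the two stage maximum weight spanning tree problem with equiprobable scenarios within a ratio $\tau+\varepsilon$.
\end{theo}

The proof adapts classical techniques for covering problems and is given in Appendix~\ref{app:np}.

\section{Learning by experience}\label{sec:learn}

The learning problem of~\cite{Par} has a piecewise constant objective, and it is solved there with global search heuristics. Theorem~\ref{th:main} bounds the value of the decoded solution from below by a concave function of $x$. If the parameters act linearly on $x$, we can therefore learn them with a guarantee in polynomial time. This changes the architecture of~\cite{Par}, as the parameters now come after the CO layers.

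\paragraph{Setting.}
Let $(\xi,d)$ be a random pair. The context $\xi$ is observed in the first stage. It specifies the matroid, the weights $c$, and a scale $u(\xi)>0$ such that $R\max_a\max(c_a,d_a)\leq u(\xi)$. The scenario $d$ is only observed in the second stage. The training set consists of $n$ independent copies $(\xi_i,d_i)$ and contains no solution.

We are given $D$ polynomial time predictors $x^1(\xi),\ldots,x^D(\xi)\in P$, for instance Kruskal layers fed with different features. For $w$ in the simplex $W$ of $\bbR^D$, let $x_w=\sum_kw_kx^k(\xi)$. Let $I_w$ be the output of the swap decoder on a convex decomposition of $x_w$, with $\alpha=\rho$. We define
\[
L(w)=\bbE\Big[\frac{c(I_w)+Q(I_w,d)}{u(\xi)}\Big],\qquad
\bar L(w)=\bbE\Big[\frac{\langle c,x_w\rangle+\bar Q(x_w,d)}{u(\xi)}\Big].
\]

\begin{prop}\label{pr:learn}
One can compute from the training set, in polynomial time, a parameter $\hat w$ such that
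\[
\bbE\,L(\hat w)\geq(1-\varepsilon)\,\rho\,\Big(\max_{w\in W}\bar L(w)-\sqrt{\frac{2\ln D}{n}}\Big).
\]
\end{prop}

The error term does not depend on the size of the instances. Suppose that $\xi$ contains the scenario distribution and that one predictor solves the relaxation. Then $\max_w\bar L(w)$ is at least the expected normalized optimum of~\eqref{eq:pb}. The learned pipeline thus has ratio $(1-\varepsilon)\rho$ in the large training set regime, where the pipeline of~\cite{Par} has ratio $1/2$.

\begin{proof}
Let $\ell_i(w)=\big(\langle c,x_w\rangle+\tilde Q(x_w,d_i)\big)/u(\xi_i)$, computed on instance $\xi_i$, and let $\tilde L(w)=\bbE\,\ell_i(w)$. These functions are concave, because $\sigma_x(A)$ is a minimum of affine functions of $x$. By~\eqref{eq:layer} and~\eqref{eq:final}, we have $\tilde L\geq\bar L$ and $L\geq(1-\varepsilon)\rho\,\tilde L$.

We process the samples in order. At the current iterate $w_i$, compute for each level set $A_\lambda$ of $d_i$ a set $F_\lambda$ attaining $\sigma_{x_{w_i}}(A_\lambda)$. This takes at most $|E|$ submodular minimizations. Define
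\[
g_{ik}=\frac1{u(\xi_i)}\Big(\langle c,x^k\rangle+\int_0^{\|d_i\|_\infty}\big(r(F_\lambda)-x^k(F_\lambda)\big)\,\mathrm d\lambda\Big)\in[0,2].
\]
Then $\ell_i(w)\leq\langle g_i,w\rangle$ on $W$, with equality at $w_i$. Choose the iterates by the exponential weights rule. Its regret bound for gains in $[0,2]$ \cite[Theorem 2.2]{CBL} gives, for every $w\in W$,
\[
\sum_{i=1}^n\big(\ell_i(w)-\ell_i(w_i)\big)\leq\sum_{i=1}^n\langle g_i,w-w_i\rangle\leq\sqrt{2n\ln D}.
\]
Since $w_i$ is independent of $(\xi_i,d_i)$, we have $\bbE\,\ell_i(w_i)=\bbE\,\tilde L(w_i)$. By concavity, $\hat w=\frac1n\sum_iw_i$ satisfies $\bbE\,\tilde L(\hat w)\geq\tilde L(w)-\sqrt{2\ln D/n}$ for all $w$, which gives the result.
\end{proof}

\section{Conclusion}

The ratio $1/2$ can be improved for the two stage maximum weight spanning tree, and more generally on every matroid. A decoder that only swaps and discards elements reaches the ratio $\rho=0.59797\ldots$ up to an arbitrarily small loss. Its trade-off between the two stages is the best possible for an efficient decoder that does not see the scenarios.

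The approximability threshold of the problem lies between $0.597$ and $0.769$. By Theorem~\ref{th:oracle}, a better rounding procedure would have to read the scenarios or to use more structure, such as that of graphs. Our results are worst case guarantees, and the numerical behavior of the swap decoder remains to be evaluated.

\appendix

\section{Proof of Theorem~\ref{th:np}}\label{app:np}

\subsection{Background on the coloring game}

The soundness analysis below follows Feige's argument for maximum coverage~\cite{Fei}. The use of color permutations to obtain many disjoint covers comes from~\cite{FHKS}; see also~\cite{KLMM}.

By~\cite{FHKS}, there is $\delta_0>0$ for which it is NP-hard to distinguish between two kinds of $5$-regular graphs $G_0$. In a \emph{yes} instance, $G_0$ is $3$-colorable. In a \emph{no} instance, every $3$-coloring leaves at least a fraction $\delta_0$ of the edges monochromatic.

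Given an integer $\ell$, consider the following game. Draw a uniform $\ell$-tuple $v$ of edges of $G_0$. Draw an $\ell$-tuple $u$ of vertices by choosing a uniform endpoint of each edge. The first player sees $v$ and answers a label in the set $\Sigma_v$ of $\ell$-tuples of proper $3$-colorings of these edges, each edge being colored separately. The second player sees $u$ and answers an element of $[3]^\ell$. They win if the restriction map $\pi_{vu}\colon\Sigma_v\to[3]^\ell$ sends the first answer to the second.

The set $\Sigma_v$ has $g=6^\ell$ elements, and $\pi_{vu}$ is exactly $2^\ell$-to-one. On a no instance, the winning probability for $\ell=1$ is at most $1-\delta_0/2$. By the parallel repetition theorem~\cite{Raz}, for every $\eta>0$ and every large enough constant $\ell$, the winning probability on no instances is at most $\eta$.

\subsection{Reduction}

Let $H=\mathfrak S_3^\ell$, where $\mathfrak S_3$ is the group of permutations of the three colors. This group has $g$ elements. It acts simply transitively on each $\Sigma_v$, and its action commutes with the maps $\pi_{vu}$. We call its elements \emph{hubs}. We call \emph{items} the elements of $X=\{(v,a)\colon a\in\Sigma_v\}$.

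Our graph is the complete graph on $X\cup H$. Let $\lambda=1-e^{-\tau}$. An edge between an item and a hub has first stage weight $\lambda/|X|$, and the other edges have first stage weight $0$.

Let $k\geq2$ be a constant. To generate a scenario, draw $u$, then draw $v_1,\ldots,v_k$ independently from the law of $v$ given $u$. Draw also a uniform map $z\colon[3]^\ell\to[k]$, and set
\[
Y=\big\{(v_i,a)\colon i\in[k],\ a\in\Sigma_{v_i},\ z(\pi_{v_iu}(a))=i\big\}.
\]
The edges with both ends in $Y$ have second stage weight $1/g$, and the others have weight $0$. As $G_0$ is regular, this defines polynomially many equiprobable scenarios.

Each element of $[3]^\ell$ contributes $2^\ell$ items to $Y$, and these items are all distinct, so $|Y|=g$. Each $v_i$ is uniform, so each item belongs to $Y$ with probability $g/|X|$. The second stage value of a forest $I$ is $(\mathrm{comp}(I,Y)-1)/g$, where $\mathrm{comp}(I,Y)$ is the number of connected components of $I$ that meet $Y$.

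\paragraph{Yes instances.}
A proper coloring of $G_0$ gives answers $a_v$ and $b_u$ with $\pi_{vu}(a_v)=b_u$. Link each item $(v,h\cdot a_v)$ to the hub $h$. This is a forest of stars with first stage value $\lambda$. For each hub $h$, the set $Y$ contains the item $(v_i,h\cdot a_{v_i})$ with $i=z(h\cdot b_u)$. Thus $Y$ meets all the $g$ stars, and the optimum is at least $\lambda+1-1/g$.

\paragraph{No instances.}
Let $I$ be any forest. Deleting edges never decreases the second stage value, so we first delete the edges of first stage weight $0$. If $n'$ items are then non-isolated, the forest has at most $n'+g-1$ edges. After deleting at most $g-1$ more edges, each item is linked to at most one hub. This loses at most $\lambda g/|X|\leq2^{-\ell}$.

Let $\alpha$ be the fraction of items that are linked to a hub. The first stage value is $\lambda\alpha$, and $Y$ contains on average $(1-\alpha)g$ isolated items. It remains to bound the number of stars that meet $Y$.

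For a hub $h$, let $S_v^h$ be the set of labels $a$ such that $(v,a)$ is linked to $h$, and let $s_h=\bbE_v|S_v^h|$. The average of $s_h$ over the hubs is $\alpha$. Fix $h$ and a constant $\Lambda$. Let $L_v=S_v^h$ if $|S_v^h|\leq\Lambda$, and $L_v=\emptyset$ otherwise. We use three facts.
\begin{enumerate}
\item By Markov's inequality, the probability that $L_{v_i}\neq S_{v_i}^h$ for some $i$ is at most $ks_h/\Lambda$.
\item For $i\neq j$, the sets $\pi_{v_iu}(L_{v_i})$ and $\pi_{v_ju}(L_{v_j})$ intersect with probability at most $\Lambda^2\eta$. To see this, let the first player answer a uniform element of $L_v$. Let the second player draw $v'$ given $u$ and answer the restriction of a uniform element of $L_{v'}$. Answers are arbitrary when these lists are empty. Whenever the two restricted lists intersect, the players win with probability at least $1/\Lambda^2$.
\item Suppose that the $k$ sets $\pi_{v_iu}(L_{v_i})$ are pairwise disjoint. The probability over $z$ that $z(\pi_{v_iu}(a))\neq i$ for all $i$ and all $a\in L_{v_i}$ is then at least $(1-1/k)^{\sum_i|L_{v_i}|}$.
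\end{enumerate}
Since $\bbE\sum_i|L_{v_i}|\leq ks_h$, these facts and Jensen's inequality show that the star of $h$ misses $Y$ with probability at least
\[
(1-1/k)^{ks_h}-\frac{ks_h}{\Lambda}-k^2\Lambda^2\eta .
\]
We average over $h$ and apply Jensen's inequality again. The expected fraction of stars that miss $Y$ is at least
\[
(1-1/k)^{k\alpha}-\frac k\Lambda-k^2\Lambda^2\eta .
\]
Given $\delta>0$, choose $k$, then $\Lambda$, then $\eta$, so that this quantity is at least $e^{-\alpha}-\delta$ for all $\alpha\in[0,1]$. Then choose $\ell$ large enough for $\eta$, and such that $2^{-\ell}\leq\delta$. The value of the original forest is at most
\[
\lambda\alpha+(1-\alpha)+(1-e^{-\alpha})+2\delta.
\]
This concave function of $\alpha$ is maximal at $\alpha=\tau$, by the choice of $\lambda$. As $2-\tau-e^{-\tau}=\tau$, its maximum is $(\lambda+1)\tau+2\delta$.

It is therefore NP-hard to distinguish an optimum of at least $\lambda+1-\delta$ from an optimum of at most $(\lambda+1)\tau+2\delta$. Taking $\delta$ small enough proves the theorem. \qed

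\end{document}
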